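\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\en}{\operatorname{end}}

\title{\bf Tight Analysis of Stochastic Nonconvex Minimax Problems\\
with $n$ Dual Variables: The Exponent $5-\frac{4}{n+2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic minimax optimization costs order $\eps^{-6}$ gradient calls in the nonconvex-concave (NC-C) setting and order $\kappa\eps^{-4}$ in the nonconvex-strongly-concave (NC-SC) setting, but the known lower bounds use more and more dual variables as $\eps\to0$. This paper determines the cost when the number $n$ of dual variables is fixed, for objectives that are affine in the dual variable up to a known concave term. Assuming only that the noise has bounded variance, the optimal NC-C complexity is $\tilde\Theta(\eps^{-5+4/(n+2)})$ for $n\ge3$ and $\tilde\Theta(\eps^{-4})$ for $n\le2$. In the NC-SC setting, the factor $\kappa$ is replaced by $\kappa^{(n-2)/(2n+4)}$ and by $1$, respectively. These rates follow from a tight trade-off between primal and dual gradient calls, and our lower bounds hold for all randomized algorithms. We also show that if the concave term is unknown, the exponent tends to $6$ as $n$ grows.
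\end{abstract}

\section{Introduction}

We study the stochastic minimax problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \max_{y\in\cY}\ f(x,y),\qquad f(x,y)=a_0(x)+\ip{y,a(x)}-g(y),
\end{equation}
where $\cY\subset\R^n$ is compact and convex, $g$ is a known convex function, and the smooth maps $a_0$ and $a$ are unknown and possibly nonconvex. The primal dimension $d$ is arbitrary and the dual dimension $n$ is a constant. Examples include minimizing the worst of $n+1$ group losses~\cite{sagawa}, exact penalties for $n$ expectation constraints, and generative adversarial networks (GANs) whose discriminator is linear in $n$ features.

The standard methods for such problems are Gradient Descent Ascent (GDA)~\cite{lin} and its optimistic (OGDA) and extra-gradient variants, which were analyzed by Mahdavinia, Deng, Li and Mahdavi~\cite{source}. Two features of their paper motivate this one. First, they count primal and dual gradients separately. In the NC-SC setting their OGDA uses primal batches of size $M_x=\sigma^2/\eps^2$ and dual batches of size $M_y=\kappa\sigma^2/\eps^2$, so the dual gradients dominate the cost. Second, all their examples have the algebraic form~\eqref{eq:problem} with $n\le2$. Their hard instances have a scalar dual variable, and their GAN has two discriminator parameters.

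For such objectives the two oracles overlap. Primal gradients at $n+1$ dual points determine the Jacobian of $a$, and hence the way the dual gradient changes along a path. We therefore ask: \emph{how far can primal gradients replace dual gradients, and how does the answer depend on $n$?}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Result & Dual dimension & NC-C & NC-SC\\ \hline\hline
GDA~\cite{lin} & any & $O(\eps^{-8})$ & $O(\kappa^3\eps^{-4})$\\ \hline
OGDA~\cite{source} & any & $O(\eps^{-8})$ & $O(\kappa^2\eps^{-4})$ primal, $O(\kappa^3\eps^{-4})$ dual\\ \hline
SAPD+~\cite{sapd} & any & $O(\eps^{-6})$ & $O(\kappa\eps^{-4})$\\ \hline
Lower bounds~\cite{wu,zhou,zwy} & grows with $1/\eps$ & $\Omega(\eps^{-6})$ & $\Omega(\kappa\eps^{-4})$\\ \hline\hline
Theorems~\ref{thm:ncsc}, \ref{thm:ncc} & $n\le2$ & $\tilde\Theta(\eps^{-4})$ & $\tilde\Theta(\eps^{-4})$ primal, $\tilde\Theta(\kappa\eps^{-2})$ dual\\ \hline
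Theorems~\ref{thm:ncsc}, \ref{thm:ncc} & $n\ge3$ & $\tilde\Theta(\eps^{-5+4/(n+2)})$ & $\tilde\Theta(\kappa^{(n-2)/(2n+4)}\eps^{-4}+\kappa\eps^{-2})$\\ \hline
\end{tabular}
\caption{Stochastic gradient complexity under bounded variance. The first four rows concern general objectives and the last two concern~\eqref{eq:problem}. The NC-SC entries of the first two rows measure $\|\nabla\Phi\|$, and all other entries use the Moreau envelope. The fourth row is for zero-respecting algorithms. Our NC-SC rates are worst-case over dual balls of diameter at most $\Delta/\eps$.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Contributions.} We answer this question up to logarithmic factors for every fixed $n$ (see Table~\ref{tab}).
\begin{itemize}
\item We give an algorithm that trades dual calls for primal calls (Theorem~\ref{thm:upper}). For $n\le2$ it needs only a polylogarithmic number of dual batches in its entire run, and no more primal calls than smooth minimization, up to logarithms.
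\item For $n\ge3$ its total cost is $\tilde O(\eps^{-5+4/(n+2)})$ in the NC-C setting. In the NC-SC setting the leading term is $\tilde O(\kappa^{(n-2)/(2n+4)}\eps^{-4})$. Both improve polynomially on the best previous rates, for every $n$.
\item We prove matching lower bounds for the whole trade-off, against all randomized algorithms (Theorem~\ref{thm:lower}). Thus three is the smallest number of dual variables for which~\eqref{eq:problem} is polynomially harder than smooth minimization.
\item We show that knowledge of $g$ matters. Without it, $\Omega(\eps^{-6+24/n})$ calls are necessary for even $n\ge10$ (Theorem~\ref{thm:unknown}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Nonconvex-strongly-concave problems.} Lin et al.~\cite{lin} proved the rate $O(\kappa^3\eps^{-4})$ for stochastic GDA, and Mahdavinia et al.~\cite{source} saved a factor $\kappa$ in the primal count with OGDA. Zhang et al.~\cite{sapd} obtained $O(\kappa\eps^{-4})$ for the Moreau envelope. Li et al.~\cite{li} proved a lower bound of $\Omega(\kappa^{1/3}\eps^{-4})$. Zhou~\cite{zhou} and Zhang, Wu and Yang~\cite{zwy} raised it to $\Omega(\kappa\eps^{-4})$ for zero-respecting algorithms. Zhou's instance has the form~\eqref{eq:problem} with $n=\Theta(\eps^{-2})$, so this form alone does not make the problem easier. The authors of~\cite{zwy} ask what happens in fixed dimension, in the spirit of~\cite{chewi}. We fix only the dual dimension.

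\medskip\noindent\textbf{Nonconvex-concave problems.} The analyses in~\cite{lin,source} give $O(\eps^{-8})$, and proximal methods give $\tilde O(\eps^{-6})$~\cite{rafique} and $O(\eps^{-6})$~\cite{sapd}. Wu et al.~\cite{wu} matched this rate for zero-respecting algorithms, using a dual dimension that is polynomial in $1/\eps$.

\medskip\noindent\textbf{Composite problems.} Problem~\eqref{eq:problem} minimizes a convex function of a smooth map. For this class, the stochastic prox-linear methods of Tran-Dinh et al.~\cite{trandinh} and Zhang and Xiao~\cite{zhangxiao} use $O(\eps^{-6})$ noisy values of the map under bounded variance. They use $O(\eps^{-5})$ values if the samples are also Lipschitz and smooth and can be evaluated at several points. Our exponent is below $5$ for every fixed $n$ without these extra assumptions.

\medskip\noindent\textbf{Techniques.} Our basic step is the classical trust-region step for composite functions; see~\cite{cgt}. Tracking a quantity through its increments is the idea behind SPIDER~\cite{spider}. Estimating the increments from noisy derivatives along a segment appears in~\cite{shen,arjevani2}. Our lower bounds build on the chains with hidden directions of Carmon et al.~\cite{carmon} and the Bernoulli oracles of Arjevani et al.~\cite{arjevani}. The new ingredients are a multiscale search over the tracking error and a hard instance that makes such a search unavoidable.

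\section{Problem setup and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm. The constants $c,C$ and those in $O(\cdot)$ depend only on $n$ and may change from line to line. The notation $\tilde O(\cdot)$ also hides polylogarithmic factors in the parameters.

\begin{assumption}[Objective]\label{asm:f}
The function $f$ has the form~\eqref{eq:problem}, and its gradient is $\ell$-Lipschitz on $\R^d\times\cY$. The set $\cY$ has diameter at most $D$. The primal function $\Phi(x)=\max_{y\in\cY}f(x,y)$ satisfies $\Phi(0)-\inf\Phi\le\Delta$. This is the \emph{NC-C setting}. In the \emph{NC-SC setting} we assume in addition that $\cY$ is a Euclidean ball of diameter $D$ and that $g$ is $\mu$-strongly convex, and we put $\kappa=\ell/\mu$.
\end{assumption}

\begin{assumption}[Oracles]\label{asm:o}
A \emph{primal call} at $(x,y)\in\R^d\times\cY$ returns an unbiased estimate of $\nabla_xf(x,y)$ with variance at most $\sigma_x^2$. A \emph{dual call} returns an unbiased estimate of $\nabla_yf(x,y)$ with variance at most $\sigma_y^2$. Every call uses a fresh independent sample. The algorithm knows $\cY$, $g$ and the numerical parameters.
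\end{assumption}

\begin{definition}[Stationarity]
Let $\Phi_{1/2\ell}(x)=\min_{x'}\{\Phi(x')+\ell\|x'-x\|^2\}$, and let $\hat x$ be the minimizer. The point $x$ is \emph{$\eps$-stationary} if $\|\nabla\Phi_{1/2\ell}(x)\|\le\eps$.
\end{definition}

\begin{lemma}[\cite{dd}]\label{lem:moreau}
If $\Phi$ is $\ell$-weakly convex, then $\nabla\Phi_{1/2\ell}(x)=2\ell(x-\hat x)\in\partial\Phi(\hat x)$.
\end{lemma}

We denote by $N_x$ and $N_y$ the largest numbers of primal and dual calls that an algorithm can make. To treat both settings at once, put $\kappa_\eps=\kappa$ in the NC-SC setting and $\kappa_\eps=(\ell D/\eps)^2$ in the NC-C setting. Define
\[
K=\frac{\ell\Delta}{\eps^2},\qquad M_x=\frac{\sigma_x^2}{\eps^2},\qquad M_y=\frac{\kappa_\eps\sigma_y^2}{\eps^2},\qquad \rho=\Big\lceil\frac{\ell D}{\sqrt{\kappa_\eps}\,\eps}\Big\rceil .
\]
We assume that $\eps$ is small enough that $\kappa_\eps,K,M_x,M_y\ge1$. In the NC-C setting $\rho=1$.

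\subsection{Shifted primal functions and estimators}\label{sec:shift}

To describe and analyze the algorithm, we put $\eps_0=\eps/10$ and replace $f$ by $(\ell/\eps_0^2)f(\eps_0x/\ell,y)$. After this rescaling, $f(\cdot,y)$ is $1$-smooth and the initial gap is at most $100K$. The primal variance is $O(M_x)$ and the dual variance is $O(\rho^2M_y/D^2)$. The goal becomes
\begin{equation}\label{eq:goal}
\|x-\hat x\|\le5,\qquad\text{where }\hat x=\arg\min_{x'}\{\Phi(x')+\|x'-x\|^2\}.
\end{equation}

Choose $y_0,\dots,y_n\in\cY$ so that every $y\in\cY$ can be written as $y_0+\sum_{i=1}^n\lambda_i(y)(y_i-y_0)$ with $|\lambda_i(y)|\le1$. In the NC-C setting, take the vertices of a simplex of largest volume in $\cY$. This works because replacing $y_i$ by $y$ multiplies the volume by $|\lambda_i(y)|$. In the NC-SC setting, let $y_0$ be the center and let $y_i-y_0$ be $D/2$ times the $i$th basis vector. For $i>\dim\cY$ we put $y_i=y_0$ and $\lambda_i=0$. This padding lets us treat $n=1$ as $n=2$, so the algorithm assumes $n\ge2$.

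Let $c_0(x)=a_0(x)+\ip{y_0,a(x)}$, $c_i(x)=\ip{y_i-y_0,a(x)}$ and $c(x)=(c_1(x),\dots,c_n(x))$. For $u,v\in\R^n$ define
\[
h(v)=\max_{y\in\cY}\{\ip{\lambda(y),v}-g(y)\},\qquad
\Phi^u(x)=c_0(x)+h(c(x)+u)=\max_{y\in\cY}\{f(x,y)+\ip{\lambda(y),u}\}.
\]
The convex function $h$ is known. Each $\Phi^u$ is $1$-weakly convex, $\Phi^0=\Phi$, and
\begin{equation}\label{eq:lip}
|\Phi^u(x)-\Phi^{u'}(x)|\le n\|u-u'\|_\infty .
\end{equation}
The algorithm works with pairs $(x,v)$, where $v$ is a guess for $c(x)$. We call the unknown vector $u=v-c(x)$ the \emph{shift} of the pair.

A \emph{path} $P$ is a finite sequence of points in which consecutive points are at distance at most $1$. It has $|P|$ steps, and its last point is $\en(P)$. We use three estimators, which are constructed in Lemma~\ref{lem:est}.
\begin{itemize}
\item $\Grad(x)$ uses primal calls to return $p_0,\dots,p_n$ with $\sum_{i=0}^n\|p_i-\nabla c_i(x)\|\le\frac14$.
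\item $\Inc(P,\tau)$ uses primal calls to estimate the change of $c$ along $P$, with $\ell_\infty$ error at most $\tau$.
\item $\Val(x,\tau)$ uses dual calls to estimate $c(x)$, with $\ell_\infty$ error at most $\tau$.
\end{itemize}

\subsection{The multiscale search algorithm}

The algorithm has one tuning parameter $w\ge1$. Put $J=\max\{1,\lceil\log_2w\rceil\}$ and $\alpha=\frac1{24n}$. For $0\le j\le J$ let
\[
r_j=\alpha\rho\,2^j\Big(2-\frac jJ\Big),\qquad \tau_j=\frac{\alpha\rho\,2^{j-2}}{J},\qquad q_j=\rho\,2^{j(n+2)/2}.
\]
For $j\ge1$ these satisfy
\begin{equation}\label{eq:par}
r_j/2+2\tau_j=r_{j-1}\le\alpha\rho\,2^j,\qquad q_j\ge4q_{j-1},\qquad q_{j-1}\ge\rho\,3^{j-1}.
\end{equation}

The procedure $\Search_j(x,v)$ returns a path starting at $x$, together with either a \emph{certificate} or the symbol $\bot$. A certificate is a tree of candidate points, one of which is stationary if $\|v-c(x)\|_\infty\le r_j$. The symbol $\bot$ means that the path is a long descent path. The procedure makes no dual calls.

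\begin{algorithm}[H]
\caption{$\Search_0(x,v)$}
\begin{algorithmic}
\STATE $P\gets(x)$
\FOR{$k=1,\dots,\rho$}
\STATE $(p_0,\dots,p_n)\gets\Grad(x)$
\STATE Let $s$ minimize $m(s)=\ip{p_0,s}+h\big(v+(\ip{p_i,s})_{i=1}^n\big)$ over $\|s\|\le1$
\STATE \textbf{if} $m(s)>h(v)-3$ \textbf{then return} $(P,x)$
\STATE $v\gets v+\Inc((x,x+s),\alpha)$; \ $x\gets x+s$; \ append $x$ to $P$
\ENDFOR
\STATE \textbf{return} $(P,\bot)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Search_j(x,v)$ for $j\ge1$. One execution of the outer loop is called a \emph{pass}.}
\begin{algorithmic}
\STATE $P\gets(x)$
\LOOP
\FOR{each $e\in\{-1,1\}^n$}
\STATE $(Q,\cC_e)\gets\Search_{j-1}\big(\en(P),\ v+\Inc(P,\tau_j)+\frac{r_j}2e\big)$
\STATE \textbf{if} $|Q|\ge\rho\,3^{j-1}$ \textbf{then} append $Q$ to $P$
\STATE \textbf{if} $|P|\ge q_j$ \textbf{then return} $(P,\bot)$
\ENDFOR
\STATE \textbf{if} $\cC_e\ne\bot$ for all $e$ \textbf{then return} $\big(P,(x,v,(\cC_e)_e)\big)$
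\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Multiscale search}\label{alg:main}
\begin{algorithmic}
\STATE $x\gets0$
\FOR{at most $1+\lfloor100K/q_J\rfloor$ rounds, stopping as soon as $\cC\ne\bot$}
\STATE $(P,\cC)\gets\Search_J(x,\Val(x,r_J))$; \ $x\gets\en(P)$
\ENDFOR
\STATE \textbf{if} $\cC=\bot$ \textbf{then} output $x$ and stop
\FOR{$j=J,\dots,1$}
\STATE Write $\cC=(x,v,(\cC_e)_e)$
\STATE $e\gets\operatorname{sign}(\Val(x,\tau_j)-v)$, coordinatewise and with $\operatorname{sign}(0)=1$; \ $\cC\gets\cC_e$
\ENDFOR
\STATE \textbf{Output:} the point $\cC$
\end{algorithmic}
\end{algorithm}

\section{Main Results}

Assumptions~\ref{asm:f} and~\ref{asm:o} hold throughout this section. We first state the general trade-off and then specialize it to the two settings. Write
\[
T_w=\frac{K}{\rho\,w^{(n+2)/2}},\qquad \nu=\frac{\max\{n-2,0\}}{2n+4}.
\]

\begin{theorem}[Primal-dual trade-off]\label{thm:upper}
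Let $n\ge2$, $w\ge1$ and $\delta\in(0,1)$. In both settings, Algorithm~\ref{alg:main} outputs an $\eps$-stationary point with probability at least $1-\delta$, and
\[
N_x=\tilde O\big(\rho M_xw^n(1+T_w)\big),\qquad N_y=\tilde O\Big(M_y+\Big(1+\frac{M_y}{w^2}\Big)T_w\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. When $T_w\ge1$, the primal cost is $\tilde O(KM_xw^{(n-2)/2})$. So for $n\ge3$ a larger $w$ saves dual calls at the price of primal calls, while for $n=2$ the saving is free.

\subsection{Nonconvex-strongly-concave minimax problems}

\begin{theorem}\label{thm:ncsc}
In the NC-SC setting, Algorithm~\ref{alg:main} with a suitable $w$ achieves the following.
\begin{enumerate}
\item[(i)] If $n\le2$, then $N_x=\tilde O\big(\ell(\Delta+\eps D)\sigma_x^2\eps^{-4}\big)$ and $N_y=\tilde O\big(\kappa\sigma_y^2\eps^{-2}\big)$.
\item[(ii)] For every $n$, if $\sigma_x=\sigma_y=\sigma$, then
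\[
N_x+N_y=\tilde O\Big(\kappa^{\nu}\,\frac{\ell(\Delta+\eps D)\sigma^2}{\eps^4}+\frac{\kappa\sigma^2}{\eps^2}\Big).
\]
\end{enumerate}
These bounds are optimal up to logarithmic factors when $\kappa,K\ge C$ and $D=C_0\sqrt\kappa\,\eps/\ell$, where $C_0$ is the constant of Theorem~\ref{thm:lower}.
\end{theorem}

The OGDA method of~\cite{source} draws a dual batch of size $M_y$ in each of its $O(\kappa^2K)$ iterations. By part (i), for $n\le2$ the Moreau envelope criterion can be met with $\tilde O(1)$ such batches in total.

\subsection{Nonconvex-concave minimax problems}

\begin{theorem}\label{thm:ncc}
In the NC-C setting, Algorithm~\ref{alg:main} with a suitable $w$ achieves the following.
\begin{enumerate}
\item[(i)] If $n\le2$, then $N_x=\tilde O\big(\ell\Delta\sigma_x^2\eps^{-4}\big)$ and $N_y=\tilde O\big(\ell^2D^2\sigma_y^2\eps^{-4}\big)$.
\item[(ii)] For every $n$, if $\sigma_x=\sigma_y=\sigma$, then
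\[
N_x+N_y=\tilde O\Big(\Big(\frac{\ell D}{\eps}\Big)^{2\nu}\frac{\ell\Delta\sigma^2}{\eps^4}+\frac{\ell^2D^2\sigma^2}{\eps^4}\Big).
\]
\end{enumerate}
These bounds are optimal up to logarithmic factors whenever $\eps\le c\min\{\ell D,\sqrt{\ell\Delta}\}$.
\end{theorem}

For $n=1,2,3,4$ the exponent $4+2\nu$ equals $4,\ 4,\ \frac{21}5,\ \frac{13}3$, and it increases to $5$ as $n\to\infty$. Theorems~\ref{thm:ncsc} and~\ref{thm:ncc} are proved in Appendix~\ref{app:tight}.

\subsection{Discussion}

\noindent\textbf{Where the exponent comes from.} The following count is only meant as intuition. Let $\sigma_x=\sigma_y$ and $\rho=1$, and measure costs in units of $M_x$. Suppose we track $c(x)$ along $q$ descent steps and spend $B$ per step. The error behaves like a random walk in $\R^n$ and reaches size $w=\sqrt{q/B}$. We can then try all possible values of the error at cost $w^n$. For $n\le2$ and $B=1$ this costs no more than the walk itself. For $n\ge3$ the search eventually dominates. A dual measurement of accuracy $w$ costs $\kappa_\eps/w^2$, and balancing $Bq=w^n=\kappa_\eps/w^2$ gives $B=\kappa_\eps^{\nu}$.

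\medskip\noindent\textbf{Key technical challenges.} Trying a guess is not a single test. A wrong guess may start a descent that makes no progress on $\Phi$, and any descent creates new tracking error, which spoils the guesses already tried. The recursion handles both problems. A path passes from one scale to the next only if it is long enough to give descent for all shifts at the larger scale. Only these paths are measured again, and their length pays for restarting the search.

\medskip\noindent\textbf{Scope.} The constants are exponential in $n$, so the algorithm is meant to settle the oracle complexity and not for use with large $n$. Our NC-SC upper bounds concern the Moreau envelope, as in~\cite{sapd}, and we do not claim them for the stronger criterion $\|\nabla\Phi(x)\|\le\eps$.

\section{Algorithm-Independent Lower Bounds}

We call a randomized algorithm \emph{correct} if it outputs an $\eps$-stationary point with probability at least $2/3$ on every instance with the given parameters, in every primal dimension $d$. Its queries are not restricted in any other way.

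\begin{theorem}[Lower complexity bound]\label{thm:lower}
For every $n\ge1$ there are constants $c,C,C_0>0$ with the following property. Let $\kappa_\eps,K\ge C$, and in the NC-SC setting let $D=C_0\sqrt\kappa\,\eps/\ell$. Then every correct algorithm has $N_x\ge cKM_x$ and $N_y\ge cM_y$. Moreover, for every $w\ge1$ with $T_w\ge C$,
\[
N_x\ge cM_xw^nT_w\qquad\text{or}\qquad N_y\ge c\Big(1+\frac{M_y}{w^2}\Big)T_w .
\]
In the NC-C setting this holds already for $g=0$.
\end{theorem}

Here $\rho=O(1)$, so the theorem matches Theorem~\ref{thm:upper} along the whole trade-off curve. The hard instance is a chain of straight ramps of length $q\asymp w^{(n+2)/2}$. Before the $j$th ramp there is a gate, which is visible only when a block $z\in\R^n$ of the primal variable is near a hidden key $z_j$. The key is one of about $w^n$ grid points. Maximization over $y$ forces $z$ to be near the current key, so there is no stationary point at a gate. An algorithm can learn the key by trying grid points, by integrating primal gradients along the previous ramp, or by dual calls. The first two cost about $M_xw^n$ primal calls, and the third costs about $1+M_y/w^2$ dual calls. The proof is in Appendix~\ref{app:lower}.

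If $g$ is unknown, the keys can be stored in $g$, where integrating primal gradients cannot reveal them.

\begin{theorem}[Unknown concave term]\label{thm:unknown}
Fix $\ell,D,\Delta,\sigma_x,\sigma_y>0$ and an even $n\ge10$. Consider the NC-C setting, but suppose that $g$ is not given to the algorithm. Then every correct algorithm has $N_x+N_y=\Omega(\eps^{-6+24/n})$ as $\eps\to0$, where the constant may depend on the fixed parameters.
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. In particular, for general NC-C objectives every exponent below the value $6$ of~\cite{wu} is a lower bound in some fixed dual dimension, against all randomized algorithms.

\section{Conclusion}

We determined the stochastic gradient complexity of~\eqref{eq:problem} in every fixed dual dimension, together with the trade-off between primal and dual calls, up to logarithmic factors. With one or two dual variables the exponent of $\eps$ is that of smooth minimization, and every further variable raises it. It remains open to find the exact exponent for general concave objectives in fixed dual dimension, where Theorem~\ref{thm:unknown} gives only a lower bound. It would also be useful to know whether a single-loop method can attain our rates.

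\appendix

\section{Proof of the Upper Bound}\label{app:upper}

\paragraph{Proof sketch.} Every path returned by $\Search_j$ decreases the shifted primal function in proportion to its length. Hence only $O(K/q_J)$ rounds can end without a certificate. Given a certificate, $J$ dual measurements select a stationary leaf. Finally, a recursion over the scales shows that one round costs $\tilde O(\rho M_x2^{Jn})$ primal calls. We use the rescaling of Section~\ref{sec:shift} throughout this appendix.

\subsection{Useful lemmas}

\begin{lemma}\label{lem:est}
Let $L\ge1$. The three estimators can be implemented with failure probability at most $e^{-L}$ and the following numbers of calls:
\[
\Grad:\ O(M_xL),\qquad \Inc:\ O\big((|P|+M_x|P|^2/\tau^2)L\big),\qquad \Val:\ O\big((1+\rho^2M_y/\tau^2)L\big).
\]
\end{lemma}

\begin{proof}
Given an unbiased estimator of a vector with variance $V$, one obtains accuracy $\tau$ with failure probability $e^{-L}/(n+1)$ from $O((1+V/\tau^2)L)$ independent copies. Indeed, form $O(L)$ averages, each accurate to $\tau/3$ with probability $3/4$, and select one whose median distance to the others is smallest~\cite{ny}. We apply this to each component.

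For $\Grad$, use $\nabla c_0(x)=\nabla_xf(x,y_0)$ and $\nabla c_i(x)=\nabla_xf(x,y_i)-\nabla_xf(x,y_0)$, which gives $V=O(M_x)$. For $\Val$, use $c_i(x)=\ip{y_i-y_0,\nabla_yf(x,y_0)+\nabla g(y_0)}$, which gives $V=O(\rho^2M_y)$.

For $\Inc$, consider a step from $x$ to $x+s$. Draw $\theta$ uniformly from $[0,1]$ and estimate $\ip{\nabla c_i(x+\theta s),s}$ with two primal calls. The mean is $c_i(x+s)-c_i(x)$. The variance is $O(M_x+1)=O(M_x)$, because $\|s\|\le1$ and $c_i$ is $2$-smooth. Summing independent estimates over the steps gives $V=O(M_x|P|)$ at a cost of $2|P|$ calls per copy.
\end{proof}

\begin{lemma}\label{lem:flat}
Suppose that $\|u\|_\infty\le\rho/(8n)$ and that $\Phi^u(x+s)\ge\Phi^u(x)-4$ for all $\|s\|\le1$. Then $x$ satisfies~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
Let $x^u$ minimize the $1$-strongly convex function $\Phi^u+\|\cdot-x\|^2$, and let $t=\|x^u-x\|$. Then $\Phi^u(x^u)+\frac32t^2\le\Phi^u(x)$. If $t\ge1$, put $s=(x^u-x)/t$. Convexity of $\Phi^u+\frac12\|\cdot-x\|^2$ gives
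\[
\Phi^u(x+s)+\tfrac12\le\big(1-\tfrac1t\big)\Phi^u(x)+\tfrac1t\big(\Phi^u(x^u)+\tfrac12t^2\big)\le\Phi^u(x)-t .
\]
Hence $t\le4$, and it remains to show that $\|x^u-\hat x\|\le1$.

If $\rho=1$, then $|\Phi^u-\Phi|\le\frac18$ by~\eqref{eq:lip}. Adding the strong convexity inequalities at $x^u$ and $\hat x$ gives $\|x^u-\hat x\|^2\le\frac14$.

If $\rho\ge2$, we are in the NC-SC setting. The rescaled strong concavity modulus $\mu'$ satisfies $\mu'D^2=100\ell^2D^2/(\kappa\eps^2)\ge\rho^2$. The shift adds to $f$ a term $\ip{\zeta,y-y_0}$ with $\|\zeta\|\le2\|u\|/D$. Let $(x^u,y^u)$ and $(\hat x,\hat y)$ be the saddle points of $f(x',y)+\|x'-x\|^2$ with and without this term. Adding their strong convexity and strong concavity inequalities gives
\[
\|x^u-\hat x\|^2+\mu'\|y^u-\hat y\|^2\le\ip{\zeta,y^u-\hat y}.
\]
Therefore $\|x^u-\hat x\|^2\le\|\zeta\|^2/(4\mu')\le\|u\|^2/\rho^2\le1$.
\end{proof}

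\subsection{Key lemmas, and proof of Theorem~\ref{thm:upper}}

Lemmas~\ref{lem:length} and~\ref{lem:cost} hold on every run. Lemmas~\ref{lem:descent} and~\ref{lem:cert} assume that no estimator fails.

\begin{lemma}\label{lem:length}
The path returned by $\Search_j$ satisfies $|P|\le2q_j$, and $|P|\ge q_j$ if $\bot$ is returned. For $j\ge1$, the number of passes is at most $1+|P|/q_{j-1}$.
\end{lemma}

\begin{proof}
The case $j=0$ is clear, since $q_0=\rho$. Let $j\ge1$ and argue by induction. In each pass except the last, some recursive call returns $\bot$. Its path has at least $q_{j-1}\ge\rho3^{j-1}$ steps, so it is appended to $P$. This proves termination and the bound on the number of passes. The procedure stops once $|P|\ge q_j$, so $|P|\le q_j+2q_{j-1}\le2q_j$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
If $\Search_j(x,v)$ returns the path $P$, and $u=v-c(x)$, then $\Phi^u(\en(P))\le\Phi^u(x)-\frac32|P|$.
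\end{lemma}

\begin{proof}
Let $\beta_0=2$ and $\beta_j=\beta_{j-1}-\frac16(\frac23)^{j-1}$, so that $\beta_j\ge\frac32$. We prove the claim with $\beta_j$ in place of $\frac32$, by induction on $j$.

Consider an iteration of $\Search_0$ with current pair $(x,v)$ and current shift $\bar u$. For every $y\in\cY$, the vector $p_0+\sum_i\lambda_i(y)p_i$ is within $\frac14$ of $\nabla_xf(x,y)$. Since $f(\cdot,y)$ is $1$-smooth,
\begin{equation}\label{eq:model}
|\Phi^{\bar u}(x+s)-c_0(x)-m(s)|\le\tfrac34\quad(\|s\|\le1),\qquad \Phi^{\bar u}(x)=c_0(x)+h(v).
\end{equation}
So each step decreases $\Phi^{\bar u}$ by at least $\frac94$, and then changes $\bar u$ by at most $\alpha$ in $\ell_\infty$. By~\eqref{eq:lip}, these changes cost at most $n\alpha|P|$ in total. Returning to the initial shift at the end costs at most the same. Since $\frac94-2n\alpha\ge2$, the case $j=0$ follows.

Let $j\ge1$. The recursive call with sign vector $e$ has a shift $u_e$ that satisfies
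\begin{equation}\label{eq:child}
\big\|u_e-u-\tfrac{r_j}2e\big\|_\infty\le\tau_j .
\end{equation}
By~\eqref{eq:par}, $\|u_e-u\|_\infty\le\alpha\rho2^j$. If its path $Q$ is appended, then $|Q|\ge\rho3^{j-1}$. By induction and~\eqref{eq:lip}, $\Phi^u$ decreases along $Q$ by at least $\beta_{j-1}|Q|-2n\alpha\rho2^j\ge\beta_j|Q|$. Summing over the appended paths completes the proof.
\end{proof}

\begin{lemma}[Certificates]\label{lem:cert}
If some round of Algorithm~\ref{alg:main} returns a certificate, then the output satisfies~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
We claim that the certificate selected at level $j$ was produced by a call whose shift satisfies $\|u\|_\infty\le r_j$. This holds for $j=J$ by the accuracy of $\Val(x,r_J)$. Suppose that it holds for some $j\ge1$. The vector $e$ is the sign of an estimate of $-u$ with error at most $\tau_j$. So for each $i$, either $e_iu_i\le0$ or $|u_i|\le\tau_j$. In both cases $|u_i+e_ir_j/2|\le r_j/2+\tau_j$. Now~\eqref{eq:child} and~\eqref{eq:par} give $\|u_e\|_\infty\le r_{j-1}$, which proves the claim.

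The output $x$ therefore comes from a call to $\Search_0$ whose initial shift has norm at most $r_0=2\alpha\rho$. When that call returns, its current shift satisfies $\|\bar u\|_\infty\le3\alpha\rho=\rho/(8n)$, and $m(s)>h(v)-3$ for all $\|s\|\le1$. By~\eqref{eq:model}, $\Phi^{\bar u}(x+s)\ge\Phi^{\bar u}(x)-\frac{15}4$ for these $s$. Lemma~\ref{lem:flat} applies.
\end{proof}

\begin{lemma}[Cost]\label{lem:cost}
One call to $\Search_J$ makes $O(\rho M_xLJ^42^{Jn})$ primal calls.
\end{lemma}

\begin{proof}
Let $U=C\rho M_xLJ^2$ with $C$ large. By Lemma~\ref{lem:est}, $\Search_0$ costs at most $U$. At level $j\ge1$, $\Inc$ is applied only to paths with $|P|<q_j$. Since $q_j\le\rho2^{jn}$ and $q_j^2/\tau_j^2=O(J^22^{jn})$, each application costs at most $U2^{(j-1)n}$.

Define $A_0=1$, $B_0=0$ and
\[
A_j=2^n\big(A_{j-1}+3^{j-1}B_{j-1}+2^{(j-1)n}\big),\qquad B_j=B_{j-1}+2^{-(j-1)(n+2)/2}A_j .
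\]
We claim that a call to $\Search_j$ that returns $P$ costs at most $U(A_j+B_j|P|/\rho)$. Assume this for $j-1$. A path $Q$ that is not appended has $|Q|/\rho<3^{j-1}$, and the appended paths have total length $|P|$. So the cost is at most $UA_j$ per pass, plus $UB_{j-1}|P|/\rho$. The bound on the number of passes in Lemma~\ref{lem:length} gives the claim.

The sequence $\bar A_j=2^{-jn}A_j$ is increasing. Since $n\ge2$, the increments of $B_j$ are increasing as well, and hence
\[
B_j\le j\,\bar A_j\,2^{jn-(j-1)(n+2)/2}.
\]
Using $2^{(n+2)/2}\ge4$, we obtain
\[
\bar A_{j+1}=\bar A_j+1+3^j2^{-jn}B_j\le1+\bar A_j\big(1+4j(3/4)^j\big).
\]
The series $\sum_jj(3/4)^j$ converges, so $\bar A_J=O(J)$ and $B_J=O(J^22^{J(n-2)/2})$. Finally, $|P|/\rho\le2\cdot2^{J(n+2)/2}$ by Lemma~\ref{lem:length}. The cost is therefore $O(UJ^22^{Jn})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
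By Lemma~\ref{lem:length}, each call to $\Search_j$ makes $O(1)$ passes. So the algorithm invokes at most $\rho KC^J$ estimators. They use fresh samples, so for a suitable $L=O(J+\log(\rho K/\delta))$ none of them fails, with probability at least $1-\delta$. Assume this event.

Consider a round that returns $\bot$. By Lemmas~\ref{lem:length} and~\ref{lem:descent} and by~\eqref{eq:lip}, it decreases $\Phi$ by at least $\frac32q_J-2nr_J\ge q_J$. There can be at most $\lfloor100K/q_J\rfloor$ such rounds. Hence a certificate is found, and Lemma~\ref{lem:cert} shows that the output is $\eps$-stationary.

Since $w\le2^J\le2w$, there are $O(1+T_w)$ rounds. Each makes $\tilde O(\rho M_xw^n)$ primal calls by Lemma~\ref{lem:cost}, and $\tilde O(1+M_y/w^2)$ dual calls by Lemma~\ref{lem:est}. The final loop makes $\sum_{j=1}^JO((1+M_yJ^24^{-j})L)=\tilde O(M_y)$ dual calls.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

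\paragraph{Proof sketch.} We build an $O(1)$-smooth instance with $T$ ramps and initial gap $O(Tq)$. Its near-stationary points all lie beyond the last ramp. We then bound the probability that a single call reveals the current key, and rescale.

\subsection{The hard instance}

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Since $1-\chi$ is nonnegative and has a bounded second derivative, $(\chi')^2\le C(1-\chi)$. Let $T,m\ge1$ be integers, let $w\ge0$, and let $q\ge C_1(1+w)$. The constant $C_1\ge2$ is fixed in Lemma~\ref{lem:nostat}. Define
\[
S(t)=\int_{-\infty}^t\chi(s)\chi(q+1-s)\,ds,\qquad E(t)=\int_{-\infty}^t\chi(2+s)\chi(2-s)\,ds,\qquad b(z)=\chi(2-2\|z\|^2).
\]
These functions have $O(1)$ first and second derivatives and the following properties.
\begin{itemize}
\item $S$ is nondecreasing, $S=0$ on $(-\infty,0]$, $S'=1$ on $[1,q]$, and $S\le q+1$.
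\item $E$ is nondecreasing, $E'=1$ on $[-1,1]$, and $0\le E\le4$.
\item $b(z)=1$ for $\|z\|\le\frac12$, and both $b$ and $\nabla b$ vanish for $\|z\|\ge1$.
\end{itemize}

Let $W=\{2k:k\in\mathbb Z^n,\ \|k\|_\infty\le w\}$, so that $|W|\ge\max\{1,w^n\}$. Draw \emph{keys} $z_1,\dots,z_T\in W$ and \emph{directions} $\omega_1,\dots,\omega_T\in\{\pm m^{-1/2}\}^m$ independently and uniformly. The primal variable is $x=(x_1,\dots,x_T,z)\in(\R^m)^T\times\R^n$, and $\cY$ is the unit ball of $\R^n$. Put $\phi_0=1$ and, for $1\le j\le T$,
\[
\psi_j=\sqrt{1+\|x_j\|^2},\qquad t_j=\ip{\omega_j,x_j}-\frac{\psi_j}2,\qquad \phi_j=\chi\Big(\frac{2t_j}q-1\Big),\qquad \pi_j=(1-\phi_j)\prod_{i<j}\phi_i .
\]
The weight $\pi_j$ is the probability that the first failure occurs at $j$ in independent trials with success probabilities $\phi_i$. In particular $\sum_j\pi_j\le1$. The ramps, the gates and the current key are
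\[
F=\sum_{j=1}^T\big(\psi_j-5\phi_{j-1}S(t_j)\big),\qquad \Gamma=5\sum_{j=1}^T\pi_j\,b(z-z_j)E(t_j),\qquad Z=\sum_{j=1}^T\pi_jz_j .
\]
With $\Lambda=2+20\sup\|\nabla b\|$ and $\mu_0\in\{0,1\}$, the objective is
\begin{equation}\label{eq:hard}
f(x,y)=F(x)-\Gamma(x)+\Lambda\ip{y,z-Z(x)}-\frac{\mu_0}2\|y\|^2 .
\end{equation}
Each call draws independent coins $\xi_i\sim\mathrm{Bernoulli}(p_i)$. A primal call and a dual call return, respectively,
\begin{equation}\label{eq:oracle}
\nabla_x\Big[F-\frac{\xi_1}{p_1}\Gamma+\Lambda\Big\langle y,z-\frac{\xi_2}{p_2}Z\Big\rangle\Big]
\qquad\text{and}\qquad
\Lambda\Big(z-\frac{\xi_3}{p_3}Z\Big)-\mu_0y .
\end{equation}
Both are unbiased. If $w=0$, then $Z=0$, and we omit its terms and take $p_2=p_3=0$.

\subsection{Useful lemmas}

\begin{lemma}\label{lem:pi}
View the $\pi_j$ as functions of $t\in\R^T$. For every unit vector $v\in\R^T$, we have $\sum_j|\partial_v\pi_j|\le C/q$ and $\sum_j|\partial_v^2\pi_j|\le C/q^2$.
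\end{lemma}

\begin{proof}
It suffices to bound the gradient and the Hessian of $\Pi=\sum_j\beta_j\pi_j$ for arbitrary constants $\beta_j\in[-1,1]$. This function is multilinear in $\phi_1,\dots,\phi_T$, and
\[
\frac{\partial\Pi}{\partial\phi_k}=\Big(\prod_{l<k}\phi_l\Big)\Big(\sum_{j>k}\beta_j(1-\phi_j)\prod_{k<l<j}\phi_l-\beta_k\Big).
\]
The second factor lies in $[-2,2]$ and does not depend on $\phi_1,\dots,\phi_k$. Write $\phi_k'=d\phi_k/dt_k$. Since $(\phi_k')^2\le C(1-\phi_k)/q^2$,
\[
\|\nabla_t\Pi\|^2\le\frac C{q^2}\sum_k\pi_k,\qquad
\sum_{i<k}\Big(\frac{\partial^2\Pi}{\partial t_i\partial t_k}\Big)^2\le\frac C{q^4}\sum_{i<k}(1-\phi_i)(1-\phi_k)\prod_{l<k,\,l\ne i}\phi_l .
\]
The last sum is the probability of at least two failures, so it is at most $1$. The diagonal entries of the Hessian are at most $2|\phi_k''|\le C/q^2$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:reg}
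The function~\eqref{eq:hard} is $L_0$-smooth for a constant $L_0\ge2$, and $\Phi(0)-\inf\Phi\le CTq$. Moreover $\|\nabla_x\Gamma\|\le C$, $\|Z\|\le Cw$, and the Jacobian of $Z$ has norm at most $Cw/q$.
\end{lemma}

\begin{proof}
First regard $f-\sum_j\psi_j$ as a function of $(t,z,y)$. We have $S\le q+1$, $|\phi_j'|\le C/q$ and $|\phi_j''|\le C/q^2$. So $\sum_j\phi_{j-1}S(t_j)$ has $O(1)$ partial derivatives and a tridiagonal Hessian with $O(1)$ entries. By the product rule, Lemma~\ref{lem:pi} and $\sum_j\pi_j\le1$, the gradient and Hessian of $\Gamma$ have norm $O(1)$. By the same lemma, the first and second derivatives of $Z$ have norms $O(w/q)$ and $O(w/q^2)$. Hence the Hessian in $(t,z,y)$ has norm $O(1)$, and each $\partial f/\partial t_j$ is $O(1)$.

The map $x\mapsto t$ has a Jacobian of norm at most $\frac32$. The remaining terms in the chain rule are $\sum_j\big(\nabla^2\psi_j+\frac{\partial f}{\partial t_j}\nabla^2t_j\big)$, which form a block diagonal matrix with blocks of norm $O(1)$. This proves the derivative bounds. Finally, $\Phi(0)\le T+\Lambda\|z_1\|$ and $\Phi\ge F-\Gamma\ge T-5T(q+1)-20$.
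\end{proof}

\subsection{Key lemmas, and proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:nostat}
If $C_1$ is large enough, then $\|\nabla\Phi_{1/2L_0}(x)\|\le\frac14$ implies $t_T(x)>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moreau}, $x$ is within distance $\frac18$ of a point where $\Phi$ has a subgradient of norm at most $\frac14$. The function $t_T$ is $\frac32$-Lipschitz, so it suffices to prove that $t_T\ge q$ at such a point. From now on $x$ denotes this point.

The gradient $\nabla_xf$ is affine in $y$, and the set of maximizers of $f(x,\cdot)$ is convex. So by Danskin's theorem there is a maximizer $y$ with $\|\nabla_xf(x,y)\|\le\frac14$. We have $\nabla_zf=\Lambda y-\nabla_z\Gamma$ and $\|\nabla_z\Gamma\|\le\Lambda-2$, so $\|y\|<1$. Optimality of $y$ then gives $\Lambda(z-Z)=\mu_0y$, and hence $\|z-Z\|\le\frac12$.

Suppose that $t_j<q$ for some $j$, and take the smallest such $j$. Then $\phi_i=1$ for all $i<j$. With $e=x_j/\psi_j$, we have
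\[
\nabla_{x_j}f=e-\gamma\big(\omega_j-\tfrac12e\big),
\]
where, with the convention $S(t_{T+1})=0$,
\begin{equation}\label{eq:gamma}
\gamma=5S'(t_j)+5\phi_j'S(t_{j+1})+5\pi_jb(z-z_j)E'(t_j)+\sum_i\frac{\partial\pi_i}{\partial t_j}\Big(5b(z-z_i)E(t_i)+\Lambda\ip{y,z_i}\Big).
\end{equation}
The first three terms are nonnegative. By Lemma~\ref{lem:pi}, the last sum is at most $C(1+w)/q$ in absolute value, and we fix $C_1$ so that this is at most $1$. The sum vanishes if $t_j\le1$, because then $\phi_j'=0$.

If $1\le t_j<q$, then $S'(t_j)=1$ and $\gamma\ge4$. If $|t_j|\le1$, then $\pi_j=1$ and $Z=z_j$, so $b(z-z_j)=1$ and $\gamma\ge5$. In both cases $\ip{\nabla_{x_j}f,\omega_j}\le1-\gamma/2\le-1$, a contradiction.

If $t_j\le-1$, then $\gamma\ge0$. Using $\ip{e,x_j}=\psi_j-1/\psi_j$, we get
\[
\ip{\nabla_{x_j}f,x_j}=\ip{e,x_j}+\gamma\Big(-t_j-\frac1{2\psi_j}\Big)\ge\|e\|\,\|x_j\| .
\]
Also $t_j\ge-\frac12-\frac32\|x_j\|$, so $\|x_j\|\ge\frac13$. Thus $\|\nabla_{x_j}f\|\ge\|e\|\ge1/\sqrt{10}>\frac14$, again a contradiction.
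\end{proof}

\begin{lemma}\label{lem:progress}
For every randomized algorithm with the oracles~\eqref{eq:oracle}, the output $x$ satisfies
\[
\Pr[t_T(x)>0]\le\frac1T\Big(N_x\Big(\frac{4p_1}{|W|}+p_2\Big)+N_yp_3\Big)+(N_x+N_y+1)\,Te^{-m/8}.
\]
\end{lemma}

\begin{proof}
We compare the real run with a simulated run that uses the same randomness and passes through stages $k=1,\dots,T$. In stage $k$, calls are answered by~\eqref{eq:oracle} with the functions $\phi_j$ and $S(t_j)$ replaced by $0$ for all $j\ge k$. A query or output made in stage $k$ is \emph{lucky} if $t_j>0$ for some $j\ge k$. At any other query the replaced functions vanish together with their gradients, so the simulated answer is the real one.

A \emph{probe} is a primal call with $\xi_1=1$. It is a \emph{hit} if $\|z-z_k\|<1$. Stage $k$ ends after a hit, after a primal call with $\xi_2=1$, after a dual call with $\xi_3=1$, or after its $\lceil|W|/2\rceil$th probe. The simulation stops if stage $T$ ends. The \emph{history} consists of the algorithm's random seed, the past coins and answers, the record of which probes were hits, and the pairs $(\omega_i,z_i)$ of the completed stages.

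In stage $k$ the simulation has $\pi_j=0$ for $j>k$. Hence an answer that does not end the stage is determined by the query, the coins and the pairs with $i<k$. Given the history, the directions $\omega_j$ and the keys $z_{j+1}$ with $j\ge k$ are therefore still independent and uniform. The key $z_k$ is uniform on those points of $W$ that earlier probes of this stage have not excluded. Distinct points of $W$ are at distance at least $2$, so a probe tests at most one point. Thus at least $|W|/2$ points remain, and the next primal call is a hit with conditional probability at most $2p_1/|W|$.

The expected number of probes is at most $N_xp_1$. So in expectation at most $2N_xp_1/|W|$ stages end by reaching their limit on probes. Altogether, the expected number of completed stages is at most $N_x(4p_1/|W|+p_2)+N_yp_3$. By Markov's inequality, the first term in the lemma bounds the probability that stage $T$ ends.

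The event $t_j>0$ requires $\ip{\omega_j,x_j}>\|x_j\|/2$. For $j\ge k$ this has conditional probability at most $e^{-m/8}$, by Hoeffding's inequality. So the second term bounds the probability of a lucky query or output. If neither event occurs, the two runs coincide and the output has $t_T\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Rescaling.} Let $\beta=4\eps L_0/\ell$, and consider $\tilde f(x,y)=4\eps\beta f(x/\beta,2y/D)$ with $y$ in the ball of radius $D/2$. In the NC-C setting take $\mu_0=0$. In the NC-SC setting take $\mu_0=1$ and $C_0=8\sqrt{L_0}$, so that the strong concavity modulus is $16\eps\beta/D^2=\ell/\kappa$. If $\kappa_\eps\ge64L_0^2$, then $D\ge2\beta$ in both settings, and so $\tilde f$ is $\ell$-smooth. A point $x$ is $\eps$-stationary for $\tilde f$ exactly when $\|\nabla\Phi_{1/2L_0}(x/\beta)\|\le\frac14$. The initial gap is $O(\eps^2Tq/\ell)$, which is at most $\Delta$ for $T=\lfloor cK/q\rfloor$.

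The rescaling multiplies the primal variance by $16\eps^2$ and the dual variance by $(8\eps\beta/D)^2=O(\eps^2/\kappa_\eps)$. The variance of $\xi_i/p_i$ is $(1-p_i)/p_i$. By Lemma~\ref{lem:reg}, Assumption~\ref{asm:o} therefore holds with
\[
p_1=\min\Big\{1,\frac C{M_x}\Big\},\qquad p_2=\min\Big\{1,\frac{Cw^2}{q^2M_x}\Big\},\qquad p_3=\min\Big\{1,\frac{Cw^2}{M_y}\Big\}.
\]
Choose $m$ so large that the last term in Lemma~\ref{lem:progress} is at most $\frac16$. By Lemmas~\ref{lem:nostat} and~\ref{lem:progress}, every correct algorithm satisfies
\begin{equation}\label{eq:master}
N_x\Big(\frac{4p_1}{|W|}+p_2\Big)+N_yp_3\ge\frac T2 .
\end{equation}

\emph{The trade-off.} For $w\ge1$ take $q=2C_1w^{(n+2)/2}$. If $T_w\ge C$, then $T\ge cT_w$. The coefficient of $N_x$ in~\eqref{eq:master} is $O(1/(M_xw^n))$, and $p_3=O(1/(1+M_y/w^2))$. One of the two terms is at least $T/4$, which gives the stated alternative.

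\emph{The bound on $N_x$.} Take $w=0$ and $q=C_1$. Then $p_2=p_3=0$, and~\eqref{eq:master} gives $N_x\ge cKM_x$.

\emph{The bound on $N_y$.} Apply the same rescaling to $f(x,y)=y_1(x-\theta)-\frac{\mu_0}2\|y\|^2$. Here $x\in\R$, $y_1$ is the first coordinate of $y$, and $\theta$ is a uniform random sign. This function is $2$-smooth and has initial gap at most $1$. By Lemma~\ref{lem:moreau}, $\|\nabla\Phi_{1/2L_0}(x)\|\le\frac14$ implies $|x-\theta|\le\frac38$, so a correct algorithm must identify $\theta$. Let the primal oracle be exact. Its answer does not depend on $\theta$. In the dual oracle, replace $\theta$ by $\xi\theta/p$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p=\min\{1,C/M_y\}$. The success probability is then at most $\frac12+N_yp$, so $N_y\ge cM_y$.
\end{proof}

\section{Proof of Theorems~\ref{thm:ncsc} and~\ref{thm:ncc}}\label{app:tight}

\emph{Upper bounds.} By padding, we may assume $n\ge2$. For $n=2$, take $w^2=\max\{1,K/\rho\}$ in Theorem~\ref{thm:upper}. Then $T_w\le1$, so $N_x=\tilde O((K+\rho)M_x)$ and $N_y=\tilde O(M_y)$. We have $\rho=1$ in the NC-C setting and $\rho\le1+\ell D/\eps$ in the NC-SC setting. This proves part (i) of both theorems.

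For part (ii), take $w=\kappa_\eps^{1/(n+2)}$. Then $M_xw^n=M_y/w^2\ge1$ and $w^{(n-2)/2}=\kappa_\eps^\nu$, so
\[
N_x+N_y=\tilde O\big(\kappa_\eps^\nu KM_x+M_y+\rho M_xw^n\big).
\]
In the NC-C setting the last term is at most $M_y$. In the NC-SC setting $\rho\le1+(\ell D/\eps)w^{-(n+2)/2}$, so the last term is at most $M_y+\kappa^\nu(\ell D/\eps)M_x$.

\emph{Tightness.} Under the stated conditions Theorem~\ref{thm:lower} applies, and $\rho=O(1)$. Its first two bounds give $N_x=\Omega(KM_x)$ and $N_y=\Omega(M_y)$, which match the bounds for $n\le2$ derived above. For $n\ge3$, take the same $w$ as in part (ii). If $T_w\ge C$, then either alternative gives $N_x+N_y=\Omega(M_xw^nT_w)=\Omega(\kappa_\eps^\nu KM_x)$. Otherwise $\kappa_\eps^\nu KM_x=\rho M_xw^nT_w=O(M_y)$. In both cases $N_x+N_y=\Omega(\kappa_\eps^\nu KM_x+M_y)$, which matches the displayed upper bound. In the NC-SC statements, $\eps D$ serves only to bound the contribution of $\rho$. It is dropped when $\rho=O(1)$, and optimality refers to the bounds in this form. \qed

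\section{Extension to an Unknown Concave Term}\label{app:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Constants may now depend on the fixed parameters, and $\eps$ is small. Let $k=n/2\ge5$. We use the objects of Appendix~\ref{app:lower} in dimension $k$, with $w=\eps^{-2/k}$, $q=C_2w^2$ for a large constant $C_2$, and $T=\lfloor cK/q\rfloor$. Then $1\le T\le|W|$. Fix distinct points $\eta_1,\dots,\eta_T$ of the dilated grid $wW$. They are at distance at least $2w$ from each other and have norm $O(w^2)$, which is at most $q$. Define
\[
\zeta(\eta)=\sum_jb\Big(\frac{\eta-\eta_j}w\Big)z_j,\qquad H(x)=\sum_j\pi_j\eta_j .
\]
At each $\eta$, at most one summand of $\zeta$ has a nonzero value or derivative. So $\|\zeta\|=O(w)$, and the first two derivatives of $\zeta$ are $O(1)$. For $(y,\eta)\in\R^k\times\R^k$ with $\|y\|\le1$ and $\|\eta\|\le q$, put
\[
f(x,y,\eta)=F-\Gamma+\Lambda\ip{y,z-\zeta(\eta)}-\tfrac12\|y\|^2-\tfrac{\Lambda'}2\|\eta-H(x)\|^2 .
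\]
This has the form~\eqref{eq:problem} with $g=\Lambda\ip{y,\zeta(\eta)}+\frac12\|y\|^2+\frac{\Lambda'}2\|\eta\|^2$. For a large constant $\Lambda'$, the function $g$ is convex on the dual domain.

\emph{Smoothness and gap.} By Lemma~\ref{lem:pi}, the first and second derivatives of $H$ in $t$ are $O(1)$ and $O(1/q)$. Also $\|\eta-H\|\le2q$, so the Hessian in $(t,z,y,\eta)$ is $O(1)$. The last term of $f$ adds $O(q)$ to $\partial f/\partial t_j$, but only when $t_j\ge q/2$. In that case $\psi_j\ge q$ and $\|\nabla^2t_j\|\le1/(2q)$. So $f$ is $O(1)$-smooth, as in Lemma~\ref{lem:reg}. Taking $(y,\eta)=(0,H)$ shows that $\Phi\ge F-\Gamma$. Since $\Phi(0)\le T+O(w)$, the gap is $O(Tq)$.

\emph{Stationary points.} Let $(y,\eta)$ be the maximizer in the proof of Lemma~\ref{lem:nostat}. As before, $\|y\|<1$ and $\|z-\zeta(\eta)\|\le\frac12$. Comparing $\eta$ with the feasible point $H$ gives $\frac{\Lambda'}2\|\eta-H\|^2\le C\|\eta-H\|$, with $C$ independent of $\Lambda'$ and $C_2$. Hence $\Lambda'\|\eta-H\|\le2C$, and $\|\eta-H\|\le\frac12$ for large $\Lambda'$. In~\eqref{eq:gamma}, the term $\Lambda\ip{y,z_i}$ becomes $-\Lambda'\ip{\eta-H,\eta_i}=O(w^2)$. So the last sum there is still at most $1$ in absolute value when $C_2$ is large. In the case $|t_j|\le1$ we have $H=\eta_j$, so $\zeta(\eta)=z_j$ and $b(z-z_j)=1$. The rest of the proof of Lemma~\ref{lem:nostat} is unchanged.

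\emph{Progress.} The primal oracle multiplies $\Gamma$ by $\xi_1/p_1$, the dual oracle multiplies $\zeta$ by $\xi_3/p_3$, and all other terms are exact. Primal answers do not involve $\zeta$. A dual call with $\xi_3=1$ involves at most one key $z_j$, whose index is determined by the query. In the simulation we add this key to the history. Instead of ending the current stage, this call ends stage $j$, either at once or as soon as that stage is reached. Each such call ends at most one stage, and the keys are independent. So the proof of Lemma~\ref{lem:progress} gives~\eqref{eq:master} with $p_2=0$.

\emph{Rescaling.} Let $L_0$ be the new smoothness constant and $\beta=4\eps L_0/\ell$. Use $4\eps\beta f(x/\beta,4y/D,4q\eta/D)$ on the product of two balls of radius $D/4$. This function is $\ell$-smooth once $4q\beta\le D$, which holds for small $\eps$ because $q\beta=O(\eps^{1-4/k})$. The part of the dual gradient that involves $\zeta$ has norm $O(\eps^2q)$. So we can take $p_1=\Theta(\eps^2)$ and $p_3=\Theta(\eps^4q^2)$. Since $|W|\ge\eps^{-2}$, inequality~\eqref{eq:master} gives
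\[
N_x+N_y=\Omega\Big(\frac T{\eps^4q^2}\Big)=\Omega\big(\eps^{-6}q^{-3}\big)=\Omega\big(\eps^{-6+24/n}\big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{arjevani2} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In \emph{COLT}, 2020.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{cgt} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. \emph{SIAM Journal on Optimization}, 21(4), 2011.
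\bibitem{chewi} S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. In \emph{ALT}, 2023.
\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1), 2019.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{li} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In \emph{NeurIPS}, 2021.
\bibitem{lin} T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In \emph{ICML}, 2020.
\bibitem{source} P.~Mahdavinia, Y.~Deng, H.~Li, and M.~Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. arXiv:2210.09382, 2022.
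\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{rafique} H.~Rafique, M.~Liu, Q.~Lin, and T.~Yang. Weakly-convex--concave min--max optimization: Provable algorithms and applications in machine learning. \emph{Optimization Methods and Software}, 37(3), 2022.
\bibitem{sagawa} S.~Sagawa, P.~W. Koh, T.~B. Hashimoto, and P.~Liang. Distributionally robust neural networks for group shifts. In \emph{ICLR}, 2020.
\bibitem{shen} Z.~Shen, A.~Ribeiro, H.~Hassani, H.~Qian, and C.~Mi. Hessian aided policy gradient. In \emph{ICML}, 2019.
\bibitem{trandinh} Q.~Tran-Dinh, N.~H. Pham, and L.~M. Nguyen. Stochastic Gauss--Newton algorithms for nonconvex compositional optimization. In \emph{ICML}, 2020.
\bibitem{wu} Q.~Wu, Z.~Gu, and J.~Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem{zhangxiao} J.~Zhang and L.~Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. \emph{Mathematical Programming}, 195, 2022.
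\bibitem{zwy} S.~Zhang, Q.~Wu, and J.~Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
\bibitem{sapd} X.~Zhang, N.~S. Aybat, and M.~G\"urb\"uzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. In \emph{NeurIPS}, 2022.
\bibitem{zhou} Q.~Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026.
\end{thebibliography}

\end{document}
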